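# Connections between Social Welfare Optimization and Exact Equilibria of Replicated Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the modified social welfare of a mean-field game yields exact Nash equilibria. We fix finitely many types of agents, with finitely many controls and with states in a Hilbert space, and let the population grow by replication. Suppose that the mean-field coupling is a gradient whose derivative is $\alpha$-Hölder with $\alpha>1/2$. We show that for almost every choice of individual costs, every large replica has a strict pure Nash equilibrium near the social optimum. The exceptional costs have Hausdorff codimension at least $(2\alpha-1)/(1+\alpha)$, which is $1/2$ for smooth couplings. Examples show that this bound is attained for every such $\alpha$, and that the conclusion fails at $\alpha=1/2$. Among monotone couplings, only those that admit a social welfare function have this existence property.

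## 1 Introduction

Mean-field games describe many strategic agents who interact through a population average [1], [2]. Their equilibria can sometimes be found by optimization, as in nonatomic potential games [3]. Li, Zhang and Zhao [4] developed this connection for finite populations in function spaces. When the coupling is a gradient, they attach to the game a *modified* social welfare problem. Under strong duality, its solutions are $\epsilon$-Nash equilibria. They stress that the game need not be a potential game in the sense of [5], and that their method, unlike a potential function, gives only an approximate equilibrium.

With finitely many controls this distinction matters, because an exact pure equilibrium need not exist. Weighted congestion games with affine costs have a potential [6], but affine and exponential costs are essentially the only continuous ones that guarantee existence [7]. Most results on large games therefore concern approximate equilibria [8], [9], [10], [11]. For instance, [10] obtains an error $O(1/N)$ for $N$ non-convex agents with a finite-dimensional Lipschitz coupling. The closest results on exact equilibria are those of Carmona and Podczeck [12], [13], who prove existence in all large games for generic distributions of payoff functions. Their genericity is topological and refers to the whole space of distributions, so a perturbation may break one type into several. It does not settle the question for a given finite list of types, where identical agents may have to divide themselves among several controls.

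This paper fixes such a list, replicates it, and asks whether exact pure equilibria exist from some population size on. The answer is governed by the modified social welfare and by Diophantine approximation. The contributions are as follows.

- First, for a gradient coupling with $\alpha$-Hölder derivative and $\alpha>1/2$, the answer is yes outside a set of costs of Hausdorff codimension at least $(2\alpha-1)/(1+\alpha)$. Neither monotonicity nor strong duality is needed. For smooth couplings, the equilibrium differs from the social optimum in the controls of a bounded number of agents.
- Second, the welfare function is necessary. Every monotone coupling that is not a gradient admits a game with no pure equilibrium for a positive proportion of replica sizes, for almost every cost in an open set.
- Third, the codimension and the threshold $1/2$ are both sharp. In a two-type game, the exceptional costs have exactly the predicted dimension and are residual in an open set. At $\alpha=1/2$ they have full measure in that set.

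We use two ideas from earlier work on games: the self-interaction correction in the potential of [6], and the summation along improvement cycles used for near-potential games in [14]. The covering arguments follow the classical proofs of the Sard and Jarník–Besicovitch theorems.

Section 2 sets up the replicated game, and Section 3 identifies the obstruction to exact equilibria. Section 4 proves existence and its converse. Section 5 gives the examples that show sharpness.

## 2 Replicated Mean-Field Games in Function Spaces

### 2.1 The Mean-Field Game

There are $K$ types. Type $k$ has a finite control set $\mathcal U_k$ and an integer multiplicity $\sigma_k\ge1$. The control sets are disjoint, their union $\mathcal U$ has $m$ elements, and $\sigma=\sum_k\sigma_k$. An agent who uses $a\in\mathcal U$ pays an expected individual cost $v_a$. It obtains a random state $x^a$ in a separable real Hilbert space $\mathcal X$, with mean $\xi_a$ and $\mathbb E\|x^a\|^3<\infty$.

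The $q$th replica $\Gamma_q(v)$ has $q\sigma_k$ agents of type $k$, and so $N=q\sigma$ agents in all. Their noises are independent. As in [4], agent $i$ chooses a control $u_i$ to minimize

$$J_i=v_{u_i}+\mathbb E\big(F(\bar x)\cdot x_i+G(\bar x)\big),\qquad \bar x=\frac1N\sum_{j=1}^Nx_j. \tag{1}$$

The following assumption holds throughout.

**Assumption 1.** (i) $F:\mathcal X\to\mathcal X$ is Fréchet differentiable, and $DF$ is bounded and globally $\alpha$-Hölder, where $0<\alpha\le1$. (ii) $G:\mathcal X\to\mathbb R$ has a Lipschitz gradient.

Let $\Delta=\{p\in\mathbb R^m_{\ge0}:\sum_{a\in\mathcal U_k}p_a=\sigma_k\text{ for all }k\}$. A pure profile is described by its *count vector* $n\in q\Delta\cap\mathbb Z^m$, where $n_a$ is the number of agents using $a$. A *move* is a vector $e=\mathbf 1_b-\mathbf 1_a$, where $a\ne b$ are controls of the same type. It is *available* at $n$ if $n_a\ge1$.

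Write $c(n,e)$ for the change in the cost of an agent who makes this move. Then $c(n,e)-v\cdot e$ does not depend on $v$, and

$$c(n+e,-e)=-c(n,e). \tag{2}$$

**Definition 1.** A count vector $n$ is a *pure Nash equilibrium* if $c(n,e)\ge0$ for every available move $e$. It is *strict* if all these inequalities are strict.

Suppose that $F=\nabla\phi$, and define

$$W_v(p)=v\cdot p+\sigma\phi(z(p)),\qquad z(p)=\frac1\sigma\sum_ap_a\xi_a. \tag{3}$$

Then $qW_v(n/q)=\sum_iv_{u_i}+N\phi(\mathbb E\bar x)$ is the objective of the modified social welfare problem of [4]. We call its minimizers over count vectors *social optima*.

### 2.2 Examples

*Charging games.* Let a control be one of finitely many on/off schedules of an electric vehicle, and let the state be the resulting load curve. If the price at each time is a smooth function of the average load at that time, and there are finitely many times, then $F$ is a gradient.

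*Unsplittable routing games.* Let a control be a path, and let the state be its incidence vector multiplied by the weight of the agent. If $F$ lists the edge delays, then (1) is a weighted congestion game with type-specific path tolls $v$. Again $F$ is a gradient.

### 2.3 Objective of this Paper

We fix everything except the costs $v\in\mathbb R^m$. We want to know how large the set of $v$ can be for which $\Gamma_q(v)$ has no pure equilibrium for infinitely many $q$. The vector $v$ is chosen once. It is shared by all agents of a type, and it is the same in every replica.

## 3 Characterizing the Obstruction to Exact Equilibria

In this section $F=\nabla\phi$. We show that equilibria near a welfare minimizer can be absent only when two independent moves are almost exactly tied. Two lemmas prepare the argument. Put

$$\Phi(n)=v\cdot n+\mathbb E\big(N\phi(\bar x)+G(\bar x)\big),\qquad \delta_e\Phi(n)=\Phi(n+e)-\Phi(n).$$

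**Lemma 1.** *There are vectors $h(n)\in\mathbb R^m$ such that the following estimates hold, uniformly in $q$, $n$, $v$ and the available move $e$.*

*(a) $h(n)=O(1)$, $\;h(n+e)-h(n)=O(q^{-\alpha})$, and*
$$c(n,e)=\delta_e\Phi(n)+q^{-1}h(n)\cdot e+O(q^{-1-\alpha}).$$

*(b) $\Phi(n)=qW_v(n/q)+O(1)$ and $\delta_e\Phi(n)=\nabla W_v(n/q)\cdot e+O(q^{-(1+\alpha)/2})$.*

*(c) If two distinct agents can make the moves $e$ and $e'$, then*
$$\delta_e\delta_{e'}\Phi(n)=q^{-1}e^T\nabla^2W_v(n/q)e'+O(q^{-1-\alpha/2}).$$

The proof is in Appendix A.

For a set $S\subseteq\mathcal U$ that meets every type, let $\Delta_S$ consist of the points of $\Delta$ with support $S$. Let $T_S$ be the span of the moves within $S$, and let $\Pi_S$ be the orthogonal projection onto it. A point $p\in\Delta_S$ is *critical* if $\Pi_S\nabla W_v(p)=0$.

**Definition 2.** The vector $v$ is *regular* if no $c(n,e)$ vanishes in any replica and, for every $S$, every critical $p\in\Delta_S$ satisfies:

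- (R1) $\nabla^2W_v(p)$ is nondegenerate on $T_S$;
- (R2) $\nabla W_v(p)\cdot e\neq0$ for every move $e$ from $S$ to its complement.

**Lemma 2.** *The irregular vectors form a set of Hausdorff dimension at most $m-\alpha/(1+\alpha)$.*

The proof is in Appendix B.

Let $v$ be regular, and let $p^*\in\Delta_S$ be a local minimizer of $W_v$ on $\Delta$. Then $H=\nabla^2W_v(p^*)$ is positive definite on $T_S$, and the quantities in (R2) are positive. These are the second-order sufficient conditions. Hence, for some $\gamma>0$,

$$W_v(p)\ge W_v(p^*)+\gamma|p-p^*|^2\quad\text{for all }p\in\Delta\text{ near }p^*. \tag{4}$$

**Definition 3.** For an integer $A\ge1$, let $B_q(A)$ be the set of $v\in[-A,A]^m$ for which some count vector $n$ of $\Gamma_q(v)$ has a *double tie*. This means that $|c(n,e)|\le A/q$ for all moves within the support of $n$, and $|c(n,e)|\le Aq^{-1-\alpha}$ for two linearly independent such moves.

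**Proposition 1.** *Let $v$ be regular, and let $p^*$ be a local minimizer of $W_v$ on $\Delta$. There is an $A$ such that, for every large $q$, either $v\in B_q(A)$ or $\Gamma_q(v)$ has a strict pure Nash equilibrium $n$ with*

$$|n-qp^*|\le Aq^{(1-\alpha)/2}. \tag{5}$$

**Proof.** Constants may depend on $v$ and $p^*$. Let $S$ be the support of $p^*$, and let $\mathcal L$ be the set of count vectors supported in $S$.

*Step 1: a starting point.* Fix a closed ball around $p^*$ on which (4) holds. Let $n^0$ minimize $\Phi$ over those $n\in\mathcal L$ for which $n/q$ lies in this ball. Since $\mathcal L$ has a point within $O(1)$ of $qp^*$, Lemma 1(b) and (4) give $|n^0/q-p^*|=O(q^{-1/2})$.

For large $q$, every move $e$ within $S$ is therefore available at $n^0$ and satisfies $\delta_e\Phi(n^0)\ge0$. Lemma 1(c) with $e'=-e$ gives $\delta_e\Phi(n^0)+\delta_{-e}\Phi(n^0)=O(1/q)$. Thus

$$\delta_e\Phi(n^0)=O(1/q). \tag{6}$$

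Lemma 1(b) now yields $\Pi_S\nabla W_v(n^0/q)=O(q^{-(1+\alpha)/2})$. By (R1), $|n^0-qp^*|=O(q^{(1-\alpha)/2})$.

*Step 2: a local potential.* Put $\Psi(n)=\Phi(n)+h(n^0)\cdot n/q$. Choose a basis of the lattice $T_S\cap\mathbb Z^m$ that consists of moves. On this lattice, consider

$$y\mapsto q\big(\Psi(n^0+y)-\Psi(n^0)\big)-\tfrac12y^THy.$$

By (6), its first differences at $0$ are bounded. By Lemma 1(c), its second differences tend to zero uniformly on bounded sets. Hence there are vectors $\ell_q$, bounded in $q$, such that

$$q\big(\Psi(n^0+y)-\Psi(n^0)\big)=\tfrac12y^THy+\ell_q\cdot y+o(1) \tag{7}$$

uniformly for bounded $y$.

Fix $R>2$ so large that $\frac12y^THy+\ell_q\cdot y\ge2$ for all large $q$ and all $y\in T_S$ with $|y|\ge R-2$. Let $M$ be the number of lattice points of $T_S$ with $|y|\le R$. For $n\in\mathcal L$ with $|n-n^0|\le R$ and moves $e$ within $S$, Lemma 1(a) and (7) give

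$$|c(n,e)-\delta_e\Psi(n)|\le Cq^{-1-\alpha},\qquad |c(n,e)|\le C/q. \tag{8}$$

For a move from $S$ to its complement, $c(n,e)$ tends to $\nabla W_v(p^*)\cdot e>0$. Such moves are not improving when $q$ is large.

*Step 3: improvement.* Start at $n^0$ and make strictly improving moves for as long as there are any. By (8), each move raises $\Psi$ by at most $Cq^{-1-\alpha}$. During the first $M$ moves we thus have

$$q\big(\Psi(n)-\Psi(n^0)\big)\le MCq^{-\alpha}<1.$$

A move has length $\sqrt2$, so (7) shows inductively that these points all satisfy $|n-n^0|<R-2$. If the path stops within $M$ moves, it stops at an equilibrium satisfying (5). This equilibrium is strict because $v$ is regular.

Otherwise the path contains a cycle of length at most $M$. Around the cycle the increments of $\Psi$ sum to zero, and every $c(n,e)$ is negative. By (8), each move of the cycle has $|c(n,e)|\le MCq^{-1-\alpha}$.

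The moves of a cycle cannot all be equal. So some $n$ is entered by a move $e$ and left by a move $e'\ne e$. By (2), $c(n,-e)>0$, and hence $e'\ne-e$. Two moves that are neither equal nor opposite are linearly independent. Thus $-e$ and $e'$ give a double tie at $n$, and $v\in B_q(A)$ for a suitable $A$ independent of $q$. ∎

## 4 Connection to Social Welfare Optimization

### 4.1 Existence for Almost Every Cost

Tie points are about $q^{-1}$ apart in cost space, while a near tie has width $q^{-1-\alpha}$. A double tie should therefore occur on a set of measure about $q^{-2\alpha}$. This is summable in $q$ exactly when $\alpha>1/2$, which leads to the main result.

**Theorem 1.** *Let $F=\nabla\phi$.*

*(i) If $\alpha>1/2$, there is a set $E\subset\mathbb R^m$ with*

$$\dim_HE\le m-\frac{2\alpha-1}{1+\alpha} \tag{9}$$

*such that the following holds for every $v\notin E$ and every local minimizer $p^*$ of $W_v$ on $\Delta$. For all large $q$, the game $\Gamma_q(v)$ has a strict pure Nash equilibrium $n$ with $|n-qp^*|=O(q^{(1-\alpha)/2})$.*

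*(ii) If $\alpha\le1/2$, then for almost every $v$ and every $\beta>1-2\alpha$, such an equilibrium exists for all but $O(Q^\beta)$ of the sizes $q\le Q$.*

**Proof.** We first cover $B_q(A)$. Fix a support $S$, with $d=\dim T_S$, and two independent moves $e^1,e^2$ within $S$. There are finitely many such choices. Extend these moves to a basis $e^1,\dots,e^d$ of $T_S$ consisting of moves, and then to a basis of $\mathbb R^m$. Use $t_j=v\cdot e^j$ as coordinates for $v$.

There are $O(q^d)$ count vectors $n$ with support $S$. Recall that $c(n,e)-v\cdot e$ does not depend on $v$. A double tie at $n$ in the directions $e^1,e^2$ therefore confines

- $t_1,t_2$ to intervals of length $2Aq^{-1-\alpha}$,
- $t_3,\dots,t_d$ to intervals of length $2A/q$, and
- the other $m-d$ coordinates to bounded intervals.

Consequently $B_q(A)$ can be covered by

$$O\big(q^d\cdot q^{\alpha(d-2)}\cdot q^{(1+\alpha)(m-d)}\big)=O\big(q^{(1+\alpha)m-2\alpha}\big) \tag{10}$$

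cubes of side $q^{-1-\alpha}$.

For (i), let $E$ be the union of the irregular vectors and the sets $\limsup_qB_q(A)$, $A\in\mathbb N$. If $s>m-(2\alpha-1)/(1+\alpha)$, then

$$\sum_qq^{(1+\alpha)m-2\alpha}\,q^{-(1+\alpha)s}<\infty .$$

So each of these limsup sets has zero $s$-dimensional Hausdorff measure. Since $2\alpha-1\le\alpha$, Lemma 2 completes the proof of (9). For $v\notin E$, Proposition 1 supplies the equilibria.

For (ii), the covering (10) shows that $B_q(A)$ has measure $O(q^{-2\alpha})$. Hence $\sum_qq^{-\beta}\mathbf 1\{v\in B_q(A)\}$ is integrable. It is therefore finite for almost every $v$, simultaneously for all $A$ and all rational $\beta>1-2\alpha$. For such $v$, only $O(Q^\beta)$ sizes $q\le Q$ have $v\in B_q(A)$. Lemma 2 and Proposition 1 finish the proof. ∎

**Corollary 1.** *Let $F=\nabla\phi$ have a bounded Lipschitz derivative. For every $v$ outside a set of dimension at most $m-1/2$, there is a constant $C(v)$ with the following property. For all large $q$, every social optimum of $\Gamma_q(v)$ can be turned into a strict pure Nash equilibrium by changing the controls of at most $C(v)$ agents.*

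**Proof.** Take $v\notin E$. By (4) and compactness, $W_v$ has finitely many global minimizers on $\Delta$, and $W_v-\min W_v$ is at least a positive multiple of the squared distance to them. Rounding a minimizer within its face gives a count vector with $W_v(n/q)\le\min W_v+O(q^{-2})$. Every social optimum is thus within $O(1)$ of $qp^*$ for some global minimizer $p^*$. Apply Theorem 1 with $\alpha=1$. ∎

### 4.2 The Converse for Monotone Mean-Field Coupling

Recall that $F$ is *monotone* if $(F(z)-F(z'))\cdot(z-z')\ge0$ for all $z,z'$. For such couplings the social welfare function cannot be dispensed with.

**Theorem 2.** *Let $F$ be monotone and not a gradient. There are two types, each with two controls and deterministic states, and a nonempty open set $O$ of costs with the following property. For almost every $v\in O$, the sizes $q$ for which $\Gamma_q(v)$ has no pure Nash equilibrium have positive lower density.*

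**Proof.** By the Poincaré lemma, some $B=DF(z_0)$ is not self-adjoint. Take a plane on which the skew part of $B$ does not vanish. Choose a basis $\eta_1,\eta_2$ of this plane that is orthogonal for the symmetric part of $B$. Then

$$\eta_1\cdot B\eta_2=-\eta_2\cdot B\eta_1\ne0.$$

Give type $l\in\{1,2\}$ multiplicity one and the two states $z_0\pm\eta_l$. In this proof, $n=(n_1,n_2)$ counts the agents who choose the plus sign, and $p=n/q$. The average state is $z(p)=z_0+\sum_l(p_l-\frac12)\eta_l$.

Define $g:\mathbb R^2\to\mathbb R^2$ by $g_l(p)=2\eta_l\cdot F(z(p))$. This map is monotone, so its Jacobian $M$ has $M_{11},M_{22}\ge0$. Near $(\frac12,\frac12)$ we have $M_{12}M_{21}<0$, and therefore

$$\det M>M_{11}M_{22}\ge0. \tag{11}$$

Choose an open disc $O'\subset(0,1)^2$ on which (11) holds and $g$ is a diffeomorphism. Let $O$ consist of the costs for which, for some $p^*\in O'$, the plus control of each type $l$ costs $-g_l(p^*)$ more than its minus control. For almost every $v\in O$, the numbers $1,p_1^*,p_2^*$ are rationally independent. Fix such a $v$.

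Let $c_l(n)$ be the change in cost when an agent of type $l$ switches from minus to plus. Taylor expansion gives, uniformly in $n$,

$$c_l(n)=g_l(n/q)-g_l(p^*)+q^{-1}\theta_l(n/q)+o(q^{-1}), \tag{12}$$

where $\theta_l(p)=(z_0+\eta_l)\cdot DF(z(p))\eta_l+\nabla G(z(p))\cdot\eta_l$. An equilibrium satisfies $c_l(n)\ge0$ if $n_l<q$, and $c_l(n-\mathbf 1_l)\le0$ if $n_l>0$.

Consider equilibria $n^q$ for infinitely many $q$. By (12), every limit point $p$ of $n^q/q$ solves

$$(g(p)-g(p^*))\cdot(p'-p)\ge0\quad\text{for all }p'\in[0,1]^2.$$

The solution set of a continuous monotone variational inequality on a closed convex set is convex [15, Thm. 2.3.5]. Here it meets $O'$ only at $p^*$, so it equals $\{p^*\}$. Thus $n^q/q\to p^*$.

For large $q$ all four equilibrium inequalities then apply. They give $g(n^q/q)-g(p^*)=O(1/q)$, so $y=n^q-qp^*$ is bounded. Evaluate $M$ and $\theta$ at $p^*$ and multiply the inequalities by $q$. We obtain

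$$-o(1)\le(My+\theta)_l\le M_{ll}+o(1),\qquad l=1,2.$$

Hence, modulo $\mathbb Z^2$, the point $-qp^*$ lies within $o(1)$ of a fixed compact parallelogram of area $M_{11}M_{22}/\det M$. This area is less than one by (11). By Weyl's theorem, the sequence $qp^*$ is equidistributed modulo $\mathbb Z^2$. The sizes $q$ that admit an equilibrium therefore have upper density less than one. ∎

Theorems 1 and 2 together characterize the couplings that have a modified social welfare.

**Corollary 2.** *A monotone $F$ is a gradient if and only if, for every list of types and almost every $v$, the set of sizes $q$ without a pure Nash equilibrium has density zero. If $\alpha>1/2$, "has density zero" may be replaced by "is finite".*

### 4.3 Relation to Potential Games

If $F$ is an affine gradient, then $h$ is constant and the error in Lemma 1(a) vanishes. The function $\Phi(n)+h\cdot n/q$ is then an exact potential, and pure equilibria exist for every $v$ and $q$. A smooth non-affine gradient keeps this conclusion for almost every $v$ and all large $q$. The next section shows that the exceptional costs do occur.

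## 5 Case Study: Sharpness of the Exceptional Set

Let $\mathcal X=\mathbb R^3$ and $G=0$, and take two types of multiplicity one. An agent chooses $s\in\{0,1\}$. Its state is $(2s,0,1)$ if it is of type 1 and $(0,2s,-1)$ if it is of type 2. The individual costs are $-2\zeta_1s$ and $-2\zeta_2s$ respectively, where $\zeta\in(0,1)^2$.

Put $b_l=2^{l^2}$. For $1/2\le\alpha<1$, let

$$\phi(z)=\frac12|z|^2+\frac1{10}\sum_{l\ge1}b_l^{-2-\alpha}\sin(b_lz_1)\sin(b_lz_2)\sin(b_lz_3). \tag{13}$$

For $\alpha=1$, replace the sum by $\sin z_1\sin z_2\sin z_3$. We have $\sum_lb_l^{-\alpha}<1.1$ and, for $\alpha<1$, $\sum_lb_l^{-\alpha}\min(1,b_lt)=O(t^\alpha)$. So $F=\nabla\phi$ is strongly monotone and satisfies Assumption 1.

**Theorem 3.** *Let $E^*$ be the set of $\zeta\in(0,1)^2$ for which this game has no pure Nash equilibrium for infinitely many $q$. Then $E^*$ contains a dense $G_\delta$ subset of the square, and*

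$$\dim_HE^*=\frac3{1+\alpha}=2-\frac{2\alpha-1}{1+\alpha}.$$

*If $\alpha=1/2$, then $E^*$ has full Lebesgue measure in the square.*

Adding a constant to both costs of a type does not affect equilibria. The corresponding set of $v\in\mathbb R^4$ is thus a linear image of $E^*\times\mathbb R^2$, and it attains the bound (9). The example with $\alpha=1/2$ also satisfies Assumption 1 for every smaller exponent. Hence Theorem 1(i) cannot give a null exceptional set for any $\alpha\le1/2$.

The proof uses the following lemma, proved in Appendix C.

**Lemma 3.** *Let $Q\ge3$ and $\Lambda\ge1$. Outside a set of $\zeta\in(0,1)^2$ of measure at most $432/\Lambda^2$, the following holds. For every $\theta\in\mathbb R^2$ there are an integer $q\in[Q,2Q]$ and a vector $\nu\in\mathbb Z^2$ with $|q\zeta-\nu-\theta|\le\Lambda Q^{-1/2}$.*

**Proof of Theorem 3.** The upper bound on the dimension follows from Theorem 1 when $\alpha>1/2$, and it is trivial when $\alpha=1/2$. We prove the other claims.

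*Step 1: holes.* Suppose that $j$ agents of type 1 and $k$ agents of type 2 choose $s=1$. Then $\bar x=(j/q,k/q,0)$. Moreover,

$$F(z_1,z_2,0)=(z_1,z_2,\psi(z_1,z_2)),\qquad \psi=\partial_3\phi(\cdot,\cdot,0),$$

and both partial derivatives of $\psi$ are bounded by $1/8$. Write $\psi_{j,k}=\psi(j/q,k/q)$ and

$$\tau_1(j,k)=\frac jq+\frac{\psi_{j,k}-\psi_{j-1,k}}2,\qquad \tau_2(j,k)=\frac kq-\frac{\psi_{j,k}-\psi_{j,k-1}}2 .$$

An agent of type 1 who raises the first count from $j-1$ to $j$ changes its cost by $2(\tau_1(j,k)-\zeta_1)$, and similarly for type 2. So $(j,k)$ is an equilibrium exactly when

$$\tau_1(j,k)\le\zeta_1\le\tau_1(j+1,k),\qquad \tau_2(j,k)\le\zeta_2\le\tau_2(j,k+1), \tag{14}$$

where inequalities that refer to unavailable moves are omitted.

For $1\le j,k\le q$, put $\square=\psi_{j,k}-\psi_{j-1,k}-\psi_{j,k-1}+\psi_{j-1,k-1}$. Define the *hole* at $(q,j,k)$ to be the set of $\zeta$ such that

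- $\zeta_1$ is strictly between $\tau_1(j,k-1)$ and $\tau_1(j,k)$, and
- $\zeta_2$ is strictly between $\tau_2(j-1,k)$ and $\tau_2(j,k)$.

It is an open square of side $|\square|/2$.

If $\zeta$ lies in this hole, the $q$th replica has no pure equilibrium. Indeed, each threshold is within $1/(16q)$ of its first term. So (14) can hold only at the four points

$$(j-1,k-1),\quad (j,k-1),\quad (j,k),\quad (j-1,k).$$

If $\square>0$, then $\tau_1(j,k-1)<\zeta_1<\tau_1(j,k)$ and $\tau_2(j,k)<\zeta_2<\tau_2(j-1,k)$. These four points then form an improvement cycle in the order listed. If $\square<0$, they form one in the reverse order.

*Step 2: the size of the holes.* Let $Q_l=100b_l$, and let $D_l$ be the set of $\zeta\in(0,1)^2$ with $|\cos(b_l\zeta_1)|\ge1/2$ and $|\cos(b_l\zeta_2)|\ge1/2$. Suppose that

$$\zeta\in D_l,\qquad Q_l\le q\le2Q_l,\qquad |q\zeta-(j,k)|_\infty\le1. \tag{15}$$

For $\alpha<1$ we have

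$$\square=\frac25\sum_{r\ge1}b_r^{-1-\alpha}\sin^2\Big(\frac{b_r}{2q}\Big)\cos\Big(b_r\frac{j-1/2}q\Big)\cos\Big(b_r\frac{k-1/2}q\Big).$$

By (15), the term $r=l$ is at least a positive constant times $b_l^{-1-\alpha}$ in absolute value. The earlier terms total $O(q^{-2}\sum_{r<l}b_r^{1-\alpha})$, and the later ones total $O(\sum_{r>l}b_r^{-1-\alpha})$. Both totals are $o(b_l^{-1-\alpha})$. For $\alpha=1$ there is a single term, of frequency one, and it is at least a positive constant times $q^{-2}$.

In both cases there is a $\kappa>0$ such that, for large $l$, the hole contains the closed disc of radius $r_l=\kappa Q_l^{-1-\alpha}$ about its centre. Let $\mathcal H_l$ be the finite set of centres of holes with $Q_l\le q\le2Q_l$ that contain such a disc. A point of $(0,1)^2$ that lies in infinitely many of the discs $B(\omega,r_l)$, with $\omega\in\mathcal H_l$ and $l\ge1$, belongs to $E^*$.

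*Step 3: the location of the holes.* We claim that for almost every $\zeta$ there is an integer $\Lambda$ such that, for infinitely many $l$, the point $\zeta$ lies in $D_l$ and satisfies the conclusion of Lemma 3 for $(Q_l,\Lambda)$.

Suppose that this fails on a set $\Sigma$ of positive measure. The indicators of the sets $D_l$ converge weakly to $4/9$, so $|\Sigma\cap D_l|\to\frac49|\Sigma|$. Choose $\Lambda$ with $432/\Lambda^2<|\Sigma|/9$. For every large $l$, both conditions then hold on a subset of $\Sigma$ of measure at least $|\Sigma|/4$. Some point of $\Sigma$ lies in infinitely many of these subsets, which is a contradiction.

For such a $\zeta$ and such a large $l$, apply Lemma 3 with

$$\theta=\tfrac12\big(\partial_1\psi(\zeta),-\partial_2\psi(\zeta)\big),$$

and write $\nu=(j,k)$. Then $1\le j,k\le q$ and (15) holds. By the mean value theorem and the Hölder continuity of $\nabla\psi$, the centre $\omega\in\mathcal H_l$ of this hole satisfies $q\omega=\nu+\theta+O(q^{-\alpha})$. Since $\alpha\ge1/2$, we get

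$$|\omega-\zeta|\le(\Lambda+C)\,Q_l^{-3/2}. \tag{16}$$

In particular, for every $q_0$ the union of the holes with $q\ge q_0$ is open and dense in the square. Baire's theorem gives the dense $G_\delta$ set.

*Step 4: measure and dimension.* We use two facts about a sequence of discs $B(\omega_i,\rho_i)$ with $\rho_i\to0$.

- *Cassels' lemma* [16]. Multiplying all radii by a positive constant changes the limsup set only by a null set. This follows from the Lebesgue density theorem, since each smaller disc fills a fixed fraction of the larger one.
- *The mass transference principle* [17]. Let $0<s<2$. If $\limsup_iB(\omega_i,\rho_i^{s/2})$ has full measure in an open square, then $\limsup_iB(\omega_i,\rho_i)$ meets that square in a set of infinite $s$-dimensional Hausdorff measure.

Take $s=3/(1+\alpha)$, so that $r_l^{s/2}=\kappa^{s/2}Q_l^{-3/2}$. By (16) and Cassels' lemma, applied for each integer $\Lambda$, almost every $\zeta$ lies in infinitely many discs $B(\omega,r_l^{s/2})$ with $\omega\in\mathcal H_l$.

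If $\alpha=1/2$, then $s=2$, and so $E^*$ has full measure. If $\alpha>1/2$, the mass transference principle gives $\dim_HE^*\ge s$. ∎

**Remark 1.** In this example the mean-field equations of [4] have a pure solution only if $q\zeta\in\mathbb Z^2$. Indeed, price-taking agents of type 1 all choose $s=1$ if $j/q<\zeta_1$, and all choose $s=0$ if $j/q>\zeta_1$, and likewise for type 2. By [4, Thm. 2], strong duality therefore fails in every replica for almost every $\zeta$. Yet for $\alpha>1/2$ and almost every $\zeta$, every large replica has an exact equilibrium near its social optimum.

## 6 Conclusion

For almost every cost, the modified social welfare of a smooth mean-field game leads to exact pure equilibria in all large replicas. We determined the largest possible dimension of the exceptional costs and the smoothness that the conclusion requires. We also showed that, among monotone couplings, this property characterizes the existence of the welfare function. The results do not cover infinite non-convex control sets, and the converse is proved only for monotone couplings. Both extensions are left for future work.

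## Appendix

### A: Proof of Lemma 1

Let agent $i$ make the move $e=\mathbf 1_b-\mathbf 1_a$. Put $r=N^{-1}\sum_{j\ne i}x_j$, which is independent of $x_i$. Taylor's formula gives

$$F(r+x/N)\cdot x=F(r)\cdot x+\tfrac1N\,x\cdot DF(r)x+O(N^{-1-\alpha}\|x\|^{2+\alpha}),$$

$$N\phi(r+x/N)=N\phi(r)+F(r)\cdot x+\tfrac1{2N}\,x\cdot DF(r)x+O(N^{-1-\alpha}\|x\|^{2+\alpha}). \tag{17}$$

The terms $v_{u_i}$ and $\mathbb EG(\bar x)$ cancel in $J_i-\Phi$. Hence $J_i-\Phi$ equals

$$\tfrac1{2N}\mathbb E\big(x_i\cdot DF(r)x_i\big)+O(N^{-1-\alpha})$$

plus a term that does not depend on $u_i$.

Let $\tilde x^a$ be a copy of $x^a$ that is independent of the population, and define

$$h_a(n)=\frac1{2\sigma}\mathbb E\big(\tilde x^a\cdot DF(\bar x)\tilde x^a\big).$$

This is bounded. Replacing $\bar x$ by $r$, or changing the control of one agent, changes it by $O(q^{-\alpha})$. This proves (a).

By independence, $\mathbb E\|\bar x-\mathbb E\bar x\|^2=O(1/q)$, and the same holds for $r$. Since $\nabla\phi$ is Lipschitz, $\mathbb E\phi(\bar x)=\phi(z(n/q))+O(1/q)$. Also $\mathbb EG(\bar x)=O(1)$. This gives the first part of (b).

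One move changes $\mathbb EG(\bar x)$ by $O(1/q)$. So (17) gives

$$\delta_e\Phi(n)=v\cdot e+\mathbb EF(r)\cdot(\xi_b-\xi_a)+O(1/q).$$

Expanding $F$ about $\mathbb Er=z(n/q)+O(1/q)$ shows that

$$\mathbb EF(r)=F(z(n/q))+O\big(\mathbb E\|r-\mathbb Er\|^{1+\alpha}\big)+O(1/q)=F(z(n/q))+O(q^{-(1+\alpha)/2}).$$

Since $\partial_aW_v(p)=v_a+F(z(p))\cdot\xi_a$, the second part of (b) follows.

For (c), let $e'=\mathbf 1_{b'}-\mathbf 1_{a'}$, and let $r$ omit both moving agents. Apply (17) with $x$ equal to the sum of their states, and expand $G$ to first order about $r$. The mixed difference removes every term that depends on at most one of the two controls. What remains is

$$\tfrac1N(\xi_b-\xi_a)\cdot\mathbb E[DF(r)](\xi_{b'}-\xi_{a'})+O(q^{-1-\alpha}).$$

Finally, $\mathbb E[DF(r)]=DF(z(n/q))+O(q^{-\alpha/2})$ and $\partial_a\partial_bW_v(p)=\sigma^{-1}\xi_a\cdot DF(z(p))\xi_b$. This proves (c). ∎

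### B: Proof of Lemma 2

The equations $c(n,e)=0$ define countably many hyperplanes. For the other conditions, write $W_v(p)=v\cdot p+w(p)$, fix $S$, and put $d=\dim T_S$.

Suppose that (R2) fails for a move to $b\notin S$, and let $S'=S\cup\{b\}$. Then $\Pi_{S'}v=-\Pi_{S'}\nabla w(p)$ for some $p\in\Delta_S$. So $v$ lies in a Lipschitz image of $\Delta_S\times T_{S'}^\perp$, whose dimension is $d+(m-d-1)=m-1$.

Suppose that (R1) fails. Then $d\ge1$, and $\Pi_Sv$ is a critical value of the $C^{1,\alpha}$ map $-\Pi_S\nabla w:\Delta_S\to T_S$. We use the standard covering proof of the quantitative Sard theorem; see [18] for general versions.

Cover $\Delta_S$ by $O(t^{-d})$ cubes of side $t$. If a cube contains a point where the derivative of this map is singular, then its image lies within $O(t^{1+\alpha})$ of a $(d-1)$-dimensional disc of radius $O(t)$. This image is covered by $O(t^{-\alpha(d-1)})$ balls of radius $t^{1+\alpha}$. The critical values thus have upper box dimension at most

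$$\frac{d+\alpha(d-1)}{1+\alpha}=d-\frac\alpha{1+\alpha}.$$

The component of $v$ in $T_S^\perp$ adds $m-d$ to the dimension. ∎

### C: Proof of Lemma 3

Banaszczyk's transference theorem [19] states that the covering radius of a full-rank lattice in $\mathbb R^d$, multiplied by the length of a shortest nonzero vector of its dual, is at most $d/2$. Consider the following lattice in $\mathbb R^3$ and its dual:

$$\Big\{\Big(\frac qQ,\frac{\sqrt Q}\Lambda(q\zeta-\nu)\Big):q\in\mathbb Z,\ \nu\in\mathbb Z^2\Big\},\qquad \Big\{\Big(Q(\mu_0-\mu\cdot\zeta),\frac\Lambda{\sqrt Q}\mu\Big):\mu_0\in\mathbb Z,\ \mu\in\mathbb Z^2\Big\}.$$

A nonzero dual vector shorter than $3$ requires $0<|\mu|<3\sqrt Q/\Lambda$ and $\operatorname{dist}(\mu\cdot\zeta,\mathbb Z)<3/Q$. There are at most $72Q/\Lambda^2$ such $\mu$, and each excludes a set of $\zeta$ of measure at most $6/Q$.

For every other $\zeta$, the covering radius is at most $1/2$. A lattice point within $1/2$ of $(3/2,\sqrt Q\,\theta/\Lambda)$ gives the required $q$ and $\nu$. ∎

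## References

[1] J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics*, 2, 2007.

[2] M. Huang, P. E. Caines, and R. P. Malhamé. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized ε-Nash equilibria. *IEEE Transactions on Automatic Control*, 52, 2007.

[3] W. H. Sandholm. Potential games with continuous player sets. *Journal of Economic Theory*, 97, 2001.

[4] S. Li, W. Zhang, and L. Zhao. Connections between mean-field game and social welfare optimization. arXiv:1703.10211, 2017.

[5] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.

[6] D. Fotakis, S. Kontogiannis, and P. Spirakis. Selfish unsplittable flows. *Theoretical Computer Science*, 348, 2005.

[7] T. Harks and M. Klimm. On the existence of pure Nash equilibria in weighted congestion games. *Mathematics of Operations Research*, 37, 2012.

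[8] S. Rashid. Equilibrium points of non-atomic games: asymptotic results. *Economics Letters*, 12, 1983.

[9] Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research*, 38, 2013.

[10] K. Liu, N. Oudjane, and C. Wan. Approximate Nash equilibria in large nonconvex aggregative games. arXiv:2011.12604, 2020.

[11] Congestion games with resource-dependent weights and weight-scaled payoff functions. arXiv:2612.37137, 2026.

[12] G. Carmona and K. Podczeck. Pure strategy Nash equilibria of large finite-player games and their relationship to non-atomic games. *Journal of Economic Theory*, 187, 2020.

[13] G. Carmona and K. Podczeck. Strict pure strategy Nash equilibria in large finite-player games. *Theoretical Economics*, 16, 2021.

[14] O. Candogan, A. Ozdaglar, and P. A. Parrilo. Dynamics in near-potential games. *Games and Economic Behavior*, 82, 2013.

[15] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. I. Springer, 2003.

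[16] J. W. S. Cassels. Some metrical theorems in Diophantine approximation I. *Proceedings of the Cambridge Philosophical Society*, 46, 1950.

[17] V. Beresnevich and S. Velani. A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures. *Annals of Mathematics*, 164, 2006.

[18] C. G. T. de A. Moreira. Hausdorff measures and the Morse–Sard theorem. *Publicacions Matemàtiques*, 45, 2001.

[19] W. Banaszczyk. New bounds in some transference theorems in the geometry of numbers. *Mathematische Annalen*, 296, 1993.
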